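\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ds}{\mathrm{DS}}
\newcommand{\gw}{\mathrm{GW}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{A Complexity Dichotomy for Quadratic Assignment and the Gromov-Wasserstein Problem with One Matrix Prescribed up to a Sum Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gromov-Wasserstein problem compares two point clouds through their internal distances. It is NP-hard, even when the first cloud merely encodes a cycle. We determine which choices of the first cloud are hard, and how hard they are. We work with the squared loss, squared Euclidean distances and uniform measures on $n$ points, and we prescribe the first distance matrix $P$ up to the addition of a sum matrix $(u_i+u_j)$. To every $P$ we attach a combinatorial parameter $\kappa$. For integer data of polynomial magnitude, a randomized algorithm solves the problem in time $n^{O(\kappa)}$. Under the non-uniform Exponential Time Hypothesis, this exponent is optimal up to a factor $O(\log\kappa)$ for every individual $P$. In this setting a family of matrices is therefore tractable exactly when deleting $O(1)$ points and subtracting a sum matrix leaves a graph of bounded treewidth with $O(\log n)$ non-isolated vertices. The same classification holds for the Koopmans-Beckmann Quadratic Assignment Problem when $P$ is prescribed exactly and the linear term is part of the input.
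\end{abstract}

\section{Introduction}

Optimal transport asks for the cheapest way to rearrange one probability measure into another, given the price of moving a unit of mass between any two points. For finitely supported measures this is a linear program.

{\bf Comparing distributions on different spaces.} If the measures live on unrelated spaces, no such price is available. The Gromov-Wasserstein (GW) problem of M\'emoli \cite{Memoli} instead charges a coupling for the amount by which it distorts pairwise distances. The objective becomes quadratic and non-convex.

Breitung, Gervens and P\"orzgen \cite{BGP} proved that the GW problem is NP-hard. Soh \cite{Soh} gave an independent, elementary proof for the squared loss. In his reduction one of the two spaces, a point cloud built from the $n$-cycle, does not depend on the instance. This raises two questions. Which other spaces can play the role of the cycle? And which spaces can be compared efficiently with every input, as one would want of a template?

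\subsection{Computing the Gromov-Wasserstein distance from a prescribed space}

Throughout, $P,Q,E,T$ are symmetric $n\times n$ matrices with zero diagonal, $n\ge4$, and logarithms are in base $2$. Let $J$ be the all-ones matrix, let $H=I-J/n$, and let $\ds(n)$ be the set of doubly stochastic matrices. A {\em Euclidean distance matrix} (EDM) lists the squared distances within a point cloud. By Schoenberg's criterion, $P$ is an EDM if and only if $HPH\preceq0$. Up to normalization, the squared GW distance between uniform measures on two clouds is
\begin{equation}\label{eq:gw}
\gw(P,Q)=\min_{X\in\ds(n)}\ \sum_{ijkl}(P_{ij}-Q_{kl})^2X_{ik}X_{jl}.
\end{equation}
For a permutation $\sigma$ of $[n]$ we write
$$
f(P,Q,\sigma)=\sum_{i\ne j}P_{ij}Q_{\sigma(i)\sigma(j)}.
$$

\begin{proposition}[\cite{Vayer,Ryner,Soh}]\label{prop:perm}
If $P$ and $Q$ are EDMs, then \eqref{eq:gw} is attained at a permutation matrix, also after a linear term is added to the objective. In particular
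$\gw(P,Q)=\|P\|_F^2+\|Q\|_F^2-2\max_\sigma f(P,Q,\sigma)$.
\end{proposition}

\begin{proof}
On $\ds(n)$ the objective is $\|P\|_F^2+\|Q\|_F^2-2\,\tr(PXQX^T)$, and $X=J/n+HXH$. So the trace is an affine function plus a quadratic form with matrix $(HQH)\otimes(HPH)\succeq0$. The objective is therefore concave, and it is minimized at an extreme point.
\end{proof}

{\bf Lifts.} For $u\in\mathbb R^n$, the {\em lift} $P^u$ has off-diagonal entries $P_{ij}+u_i+u_j$. Lifts of the zero matrix are called {\em sum matrices}. When $P$ is an EDM and $u\ge0$, the lift moves the $i$-th point a distance $\sqrt{u_i}$ along a new coordinate axis of its own. Lifting changes $f$ only by a linear assignment cost of rank one:
\begin{equation}\label{eq:lift}
f(P^u,Q,\sigma)=f(P,Q,\sigma)+2\sum_i u_i\,(Q\mathbf 1)_{\sigma(i)}.
\end{equation}
Classical structural conditions, such as the Kalmanson inequalities and the four-point condition on distinct indices, are invariant under lifts. For each integer matrix $P$ we study the following problem.
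\begin{quote}
$\gw[P]$: given a half-integral vector $u$ and an integer matrix $Q$ such that $P^u$ and $Q$ are EDMs, compute $\gw(P^u,Q)$.
\end{quote}
By \eqref{eq:lift}, it reduces to the Quadratic Assignment Problem (QAP) of Koopmans and Beckmann \cite{KB}, in which $C$ is an arbitrary $n\times n$ matrix:
\begin{equation}\label{eq:qap}
\max_\sigma\ \ f(P,Q,\sigma)+\sum_iC_{i\sigma(i)}.
\end{equation}

{\bf Computational complexity of $\gw[P]$.} A single parameter governs both problems.

\begin{definition}
The {\em assignment width} $\kappa(P)$ is the least integer $k\ge2$ for which there are a set $A\subseteq[n]$ with $|A|\le k$ and a vector $s\in\mathbb R^n$ such that the graph on $[n]\setminus A$ with edge set
$$
\{ij:\ P_{ij}\ne s_i+s_j\}
$$
has treewidth at most $k$ and at most $k\log n$ non-isolated vertices.
\end{definition}

Lifting and rescaling do not change $\kappa$. By {\em non-uniform ETH} we mean the following circuit version of the Exponential Time Hypothesis \cite{IPZ}: for some $\delta>0$ and all large $r$, every Boolean circuit deciding satisfiability of 3-CNF formulas with $r$ clauses has size at least $2^{\delta r}$.

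\begin{theorem}\label{thm:main}
Let $P$ be an integer matrix with entries of magnitude at most $M\ge2$, and let $\kappa=\kappa(P)$.
\begin{enumerate}
\item[(a)] There is a randomized algorithm which, given $P$ and integer matrices $Q,C$ with entries of magnitude at most $M$, computes the value of \eqref{eq:qap} with probability at least $9/10$ in time $n^{O(\kappa)}M^{O(1)}$.
\item[(b)] Assume non-uniform ETH. Every circuit that solves $\gw[P]$ on all inputs with entries of magnitude at most $(nM)^{C_0}$ has size at least
$$
n^{c_0\,\kappa/\log\kappa}-(n\log M)^{C_0}.
$$
The constants $c_0,C_0>0$ do not depend on $P$, $n$ or $M$.
\end{enumerate}
\end{theorem}

The lower bound concerns each matrix individually. It therefore classifies families without any assumption of constructibility or closure under submatrices.

\begin{corollary}[Dichotomy]\label{cor:dich}
Assume non-uniform ETH. Let $\mathcal P$ be any set of integer matrices whose entries are bounded by a fixed polynomial in their order. With numbers written in unary, the problems $\gw[P]$, $P\in\mathcal P$, are solved by a randomized polynomial-time algorithm if and only if $\kappa$ is bounded on $\mathcal P$. The same holds for \eqref{eq:qap} with $P\in\mathcal P$.
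\end{corollary}

When $\kappa$ is polynomially large we obtain NP-hardness with the first space completely fixed, as in \cite{Soh}.

\begin{theorem}\label{thm:np}
Let $P_n$ be integer matrices of order $n$, computable in time polynomial in $n$, with $\kappa(P_n)\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$. Then one can compute in polynomial time lifts $\tilde P_n$ of $P_n$ that are EDMs and for which evaluating $Q\mapsto\gw(\tilde P_n,Q)$ on integer EDMs is NP-hard.
\end{theorem}

\subsection{Quadratic Assignment and Related Problems}

{\bf Problems in which $P$ is not lifted.} The extra term in \eqref{eq:lift} has rank one. Hence Corollary \ref{cor:dich} applies to every problem that lies between \eqref{eq:qap} with $C$ of rank one and \eqref{eq:qap} with $C$ arbitrary. One such problem is to maximize $\tr(AXBX^T)$ over permutation matrices $X$, where $A$ and $B$ are symmetric and $A$ is prescribed off the diagonal. Another is the fused GW problem \cite{Fused} for EDMs with $P$ prescribed exactly. It adds $\sum_{ik}\|\alpha_i-\beta_k\|^2X_{ik}$ to \eqref{eq:gw}, for features $\alpha_i,\beta_k$ given in the input. The scalar features $\alpha=2u$ and $\beta=Q\mathbf 1$ suffice for the lower bound.

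{\bf The Ising Problem.} An {\em Ising instance of size $m$} is a simple graph $\cF$ on a subset of $[m]$, with all degrees equal to $2$ or $3$, together with integer couplings $|\lambda_e|\le m$. The task is to compute
$$
\max_{x\in\{\pm1\}^{m}}\ \sum_{e=vv'\in\cF}\lambda_e\,x_vx_{v'}.
$$
Note that $\cF$ has at most $3m/2$ edges, so $\sum_e|\lambda_e|\le 3m^2/2$.

Max-Cut on a loopless multigraph with $r$ edges reduces to an instance of size $6r$. Replace each non-isolated vertex $v$ by a cycle of $\max(3,\deg v)$ copies with couplings $r$, and attach the original edges to distinct copies with couplings $-1$. A cycle with unequal spins loses at least $4r$, whereas the original edges can gain at most $2r$. The textbook reduction from 3-SAT to Max-Cut through NAE-3SAT has linear size \cite{Papa}. So non-uniform ETH implies that circuits for Ising instances of size $m$ have size $2^{\Omega(m)}$ for all large $m$.

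\section{The Quadratic Assignment Problem}

In this section we prove Theorem \ref{thm:main}(a). Points outside the small graph in the definition of $\kappa$ pose only a linear assignment problem, but they compete with the graph for positions. We encode this competition by a determinant of logarithmic order.

We use three standard facts about treewidth. A tree decomposition of width $k$, if one exists, can be found in time $n^{k+O(1)}$ \cite{ACP}. Given one, dynamic programming evaluates a sum, over all maps from the vertices to $[n]$, of a product of vertex and edge factors in $n^{k+O(1)}$ arithmetic operations. Finally, a graph of treewidth at most $k$ has average degree at most $2k$.

\begin{lemma}\label{lem:find}
Let $k\ge\kappa(P)$ and $n\ge20k$. In time $n^{O(k)}(\log M)^{O(1)}$ one finds a set $A$ with $|A|\le5k$ and a half-integral $s$ with $|s_i|\le3M$ such that the support graph of $P^{-s}$ on $[n]\setminus A$ has treewidth at most $k$ and at most $k\log n$ non-isolated vertices.
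\end{lemma}

\begin{proof}
Let $A'$ and $s'$ witness $\kappa(P)\le k$. Their graph has at least $19k$ vertices, and at least half of these have degree at most $4k$. As $19k/2>2(4k+1)$, three such vertices $a,b,c$ are pairwise non-adjacent. Put
$$
s_a=(P_{ab}+P_{ac}-P_{bc})/2,\qquad s_i=P_{ia}-s_a\quad(i\ne a),
$$
and let $A$ consist of $A'$ and the neighbors of $a$. Then $s=s'$ outside $A$, so $(A,s)$ has the required properties. We find such a pair by trying all sets $A$ and all triples.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Run the search of Lemma \ref{lem:find} for $k=2,3,\dots$ until it succeeds. If we reach $20k>n$ first, enumerate all $n!\le n^{20k}$ permutations instead. In either case $k\le\kappa$.

Let $E=P^{-s}$ and let $\cG$ be its support graph on $[n]\setminus A$. Let $S$ and $O$ be the sets of non-isolated and isolated vertices, and let $r=|S|\le k\log n$. We try each of the at most $n^{5k}$ choices of $\sigma$ on $A$. Fix one, and let $N$ be the set of remaining positions. By \eqref{eq:lift}, the objective is a known constant plus
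$$
g(\sigma)=\sum_{ij\in\cG}2E_{ij}Q_{\sigma(i)\sigma(j)}+\sum_{i\in S\cup O}c_{i\sigma(i)},
$$
where the $c_{ip}$ are integers and $|g|\le D$ for some $D=(nM)^{O(1)}$.

Take a field $\mathbb F$ of characteristic $2$ with $(nM)^{O(1)}$ elements and $|\mathbb F|\ge\max(2D+2,10n)$. Summing over bijections $\sigma:S\cup O\to N$, define
$$
\Phi(y,z)=\sum_\sigma z^{g(\sigma)}\prod_{i\in S\cup O}y_{i\sigma(i)}.
$$
Distinct bijections give distinct monomials in $y$, so the largest exponent of $z$ in $\Phi$ is $\max g$. Substitute independent uniform elements of $\mathbb F$ for the $y_{ip}$. The largest exponent cannot increase, and by the Schwartz-Zippel lemma it is unchanged with probability at least $9/10$. We need the latter only for one optimal choice of $\sigma$ on $A$. By interpolation, it now suffices to evaluate $\Phi$ at $2D+1$ nonzero values of $z$.

Fix $z$, and define row vectors $\mu_i\in\mathbb F^N$ by $\mu_i(p)=y_{ip}z^{c_{ip}}$. Let $e_p$ be the standard basis vectors. Determinant and permanent agree in characteristic $2$, so
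\begin{equation}\label{eq:phi}
\Phi=\sum_{\varphi:S\to N}\ \prod_{ij\in\cG}z^{2E_{ij}Q_{\varphi(i)\varphi(j)}}\ \prod_{i\in S}\mu_i(\varphi(i))\ \cdot\ \det\big[(e_{\varphi(i)})_{i\in S};\,(\mu_i)_{i\in O}\big].
\end{equation}
Here $\varphi$ ranges over all maps, since the determinant vanishes unless $\varphi$ is injective.

If the rows $(\mu_i)_{i\in O}$ are dependent, then $\Phi=0$. Otherwise choose a linear map $\Psi:\mathbb F^N\to\mathbb F^r$ whose kernel is their span. As a function of its first $r$ rows, the determinant is an alternating form that factors through $\Psi$. It therefore equals $\theta\det[(\Psi e_{\varphi(i)})_{i\in S}]$, for a scalar $\theta$ found by Gaussian elimination. By Ryser's formula for the permanent, this is
$$
\theta\sum_{I\subseteq[r]}\ \prod_{i\in S}\ \sum_{j\in I}(\Psi e_{\varphi(i)})_j .
$$
Insert this into \eqref{eq:phi}. For each of the $2^r\le n^k$ sets $I$, we obtain a sum over $\varphi$ of a product of vertex and edge factors on $\cG$. Each such sum takes $n^{k+O(1)}$ field operations.
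\end{proof}

\section{The Gromov-Wasserstein Problem}

We now prove the lower bounds. Fix an integer matrix $P$ with entries of magnitude at most $M$. We first show that a lift can confine the optimal permutation to blocks of our choice. We then identify three structures in $P$, each of which encodes large Ising instances. Finally we show that $\kappa(P)$ is small when all three are absent.

\medskip
{\bf [Step 1 -- Confining the permutation to blocks]:} A {\em block instance} consists of a half-integral vector $s$ with $|s_i|\le4M$, a partition of $[n]$ into blocks, and a rational matrix $T$ with $|T_{kl}|\le n^4$. Its {\em value} is the maximum of $f(E,T,\sigma)$, where $E=P^{-s}$ and $\sigma$ ranges over permutations that map every block to itself.

\begin{lemma}\label{lem:block}
Given a block instance with integer value, one can construct in polynomial time an input $(u,Q)$ of $\gw[P]$, with $u>0$ and entries at most $(nM)^{O(1)}$, such that the value can be recovered from $\gw(P^u,Q)$. The vector $u$ does not depend on $T$.
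\end{lemma}

\begin{proof}
Let $K=18n^2M$, and round the entries of $KT$ to nearest integers to obtain $T'$. Since $|E_{ij}|\le9M$, every $\sigma$ satisfies
\begin{equation}\label{eq:round}
|f(E,T',\sigma)-Kf(E,T,\sigma)|\le K/4 .
\end{equation}
Let $\ell_i\in[n]$ be the index of the block containing $i$, and let $B$ be the sum matrix with entries $\ell_i+\ell_j$. Expanding gives
$$
f(B,B,\sigma)=f(B,B,\mathrm{id})-(n-2)\sum_i(\ell_i-\ell_{\sigma(i)})^2 .
$$
The quantities $f(E,B,\sigma)=2\sum_i(E\mathbf 1)_i\ell_{\sigma(i)}$ and $f(B,T',\sigma)=2\sum_i\ell_i(T'\mathbf 1)_{\sigma(i)}$ are constant on block-preserving permutations.

The entries of $E$, $T'$ and $B$ have magnitude at most $M'=Kn^4$. Put $\Lambda=7n^2M'^2$, and consider
$$
f(E+\Lambda B,\,T'+\Lambda B,\,\sigma)=\Lambda^2f(B,B,\sigma)+\Lambda f(E,B,\sigma)+\Lambda f(B,T',\sigma)+f(E,T',\sigma).
$$
The last three terms together vary by at most $(4\Lambda+2)n^2M'^2<\Lambda^2$. So every maximizer preserves the blocks. The maximum is thus a known constant plus the maximum of $f(E,T',\sigma)$ over block-preserving $\sigma$. By \eqref{eq:round}, this determines the value.

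Finally, add $\Gamma(J-I)$ to both matrices, where $\Gamma=3n^2\Lambda$. This shifts $f$ by a known constant. Since $\Gamma$ bounds both spectral norms and $H(J-I)H=-H$, both matrices become EDMs. The first is $P^u$ with $u_i=-s_i+\Lambda\ell_i+\Gamma/2$, and we let $Q$ be the second. Proposition \ref{prop:perm} completes the proof.
\end{proof}

We say that an Ising instance {\em embeds} if we can construct a block instance whose value is the Ising optimum plus a known integer. In our constructions, unmentioned points are singleton blocks and unmentioned entries of $T$ are zero.

Two distinct blocks $U,U'$ contribute $2\sum_{i\in U,\,j\in U'}E_{ij}T_{\sigma(i)\sigma(j)}$, and we can choose $T$ separately for each pair of blocks. A block of size two carries a {\em spin}, which is $+1$ if $\sigma$ fixes its points and $-1$ if $\sigma$ swaps them. For distinct $a,b,c,d$ put
$$
\Delta(a,b;c,d)=P_{ac}-P_{ad}-P_{bc}+P_{bd}.
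$$
This is invariant under lifts. We call the quadruple {\em active} if $\Delta\ne0$. We use three gadgets.

\begin{enumerate}
\item[(G1)] Let $\{a,b\}$ and $\{c,d\}$ be blocks with spins $x,y$ and $\Delta=\Delta(a,b;c,d)\ne0$. Setting $T_{ac}=T_{bd}=\theta$ and $T_{ad}=T_{bc}=-\theta$ contributes $2\theta\Delta xy$. This realizes any multiple of $xy$.
\item[(G2)] Let $\{c,d\}$ be a block with spin $y$, and let $z$ be the only point of another block $U$ with $E_{zc}\ne E_{zd}$. Setting $T_{pc}=-T_{pd}=\theta(p)$ for $p\in U$ contributes $2(E_{zc}-E_{zd})\theta(\sigma(z))y$. This realizes $y$ times any function of $\sigma(z)$.
\item[(G3)] Let $E_{ij}$ be the only nonzero entry between two blocks. They contribute $2E_{ij}T_{\sigma(i)\sigma(j)}$. This realizes any function of $(\sigma(i),\sigma(j))$.
\end{enumerate}
Below we always have $m\le n$, and the realized functions are integer-valued and bounded by $6m^2$. As $E$ is half-integral, the condition $|T_{kl}|\le n^4$ holds. We will twice use the following identity for $x,x'\in\{\pm1\}$:
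\begin{equation}\label{eq:subdiv}
\max_{y=\pm1}\ \big(\lambda xy+|\lambda|x'y\big)=|\lambda|+\lambda xx'.
\end{equation}

\medskip
{\bf [Step 2 -- Many disjoint active quadruples]:} Greedily choose a maximal family of disjoint active quadruples. Let $t$ be their number, let $Z$ be their union, and let $R=[n]\setminus Z$.

\begin{proposition}\label{prop:quad}
There is an absolute constant $c_1>0$ such that every Ising instance of size $m\le c_1t$ embeds, in deterministic polynomial time. The blocks and the vector $s$ depend on $P$ and $\cF$, but not on the couplings.
\end{proposition}

\begin{proof}
We take $c_1$ small, so we may assume that $t$ is large. Let $\rho$ be the fraction of ordered quadruples of distinct points of $Z$ that are active.

[$\rho\ge10^{-4}$]: Take $s=0$. Split $Z$ into $N=2t$ pairs, which will be blocks. Let $\cH$ be the graph on these pairs in which $\{a,b\}$ and $\{c,d\}$ are adjacent when $\Delta(a,b;c,d)\ne0$. For a uniformly random pairing, $\cH$ has expected edge density $\rho$. By the method of conditional expectations, we find a pairing for which $\cH$ has average degree at least $\gamma N$, where $\gamma=10^{-4}/2$.

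We find a subdivision of $\cF$ in $\cH$ by dependent random choice \cite{FS}. Call an ordered pair of distinct vertices {\em poor} if it has fewer than $\gamma^2N/100$ common neighbors. Let $V$ be the neighborhood of a random vertex, and let $Y$ count the poor pairs in $V$. Then $\mathbb E|V|^2\ge\gamma^2N^2$ and $\mathbb EY\le\gamma^2N^2/100$. So some neighborhood satisfies $|V|^2-50Y\ge\gamma^2N^2/2$, and hence $|V|\ge\gamma N/2$ and $Y\le|V|^2/50$.

At least half of the vertices of $V$ have at most $|V|/25$ poor partners in $V$. Map the vertices of $\cF$ one at a time to distinct vertices of this kind, so that no edge is mapped to a poor pair. At each step at most $m+3|V|/25<|V|/2$ choices are excluded. Next, give each edge of $\cF$ a common neighbor of the images of its ends, different from all earlier choices. This is possible because $\gamma^2N/100>5m/2$. Applying (G1) twice for each edge, as in \eqref{eq:subdiv}, embeds the instance.

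[$\rho<10^{-4}$]: By averaging, there are $b,d\in Z$ such that $\Delta(a,b;c,d)\ne0$ for at most $\rho(4t)^2\le t^2/625$ ordered pairs $(a,c)$ in $Z\setminus\{b,d\}$. Put $s_b=s_d=0$, and put $s_a=(P_{ab}+P_{ad}-P_{bd})/2$ for all other $a$. Then
$$
2E_{ac}=\Delta(a,b;c,d)+\Delta(c,b;a,d).
$$
So $E$ is nonzero on at most $t^2/625$ unordered pairs in $Z\setminus\{b,d\}$.

At least $t-2$ of our quadruples avoid $b$ and $d$. Being active, each contains a pair on which $E$ is nonzero. Select one such pair in each, and call it a {\em link}. Two links {\em clash} if a nonzero entry of $E$ joins them. At most $4t/25$ links clash with more than $t/50$ others. We discard those, and at least $t/2$ links remain.

Call two edges of $\cF$ {\em close} if they have ends that are equal or adjacent. Each edge is close to at most $12$ others. Greedily assign distinct links to the edges of $\cF$ so that close edges receive links that do not clash. At each step at most $3m/2+12t/50<t/2$ links are excluded. For each edge $vv'$, put one point of its link in a block $U_v$ and the other in a block $U_{v'}$. These blocks have two or three points. If $vv'$ is an edge, its link is the only nonzero entry of $E$ between $U_v$ and $U_{v'}$.

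Order each block cyclically. A point {\em reads} $+1$ if $\sigma$ fixes it, and reads $-1$ if $\sigma$ sends it to its successor. Using (G3), let the link of $e$ contribute $\lambda_e$ times the product of its two readings, and $-4m^2$ if either reading is undefined. As $\sum_e|\lambda_e|\le3m^2/2$, all readings are defined at an optimum. If one point of a block advances, then its successor must advance too. So each block is either fixed or rotated, and all its points read the same spin. Every choice of spins occurs, and hence the value is the Ising optimum.
\end{proof}

The next lemma describes what remains when the quadruples are removed.

\begin{lemma}\label{lem:sum}
There are half-integers $s_i$, $i\in R$, with $|s_i|\le3M$ and $P_{ij}=s_i+s_j$ for all distinct $i,j\in R$. In particular $\kappa(P)\le\max(2,4t)$.
\end{lemma}

\begin{proof}
The first claim is clear if $|R|\le2$. Otherwise pick distinct $b,c,d\in R$. Put $s_b=(P_{bc}+P_{bd}-P_{cd})/2$ and $s_i=P_{ib}-s_b$ for $i\ne b$. On $R$, the matrix $E=P^{-s}$ vanishes in row $b$, and $E_{cd}=0$. No quadruple in $R$ is active, so distinct $i,j,k\in R\setminus\{b\}$ satisfy $0=\Delta(i,b;j,k)=E_{ij}-E_{ik}$. Thus $E$ is constant on the pairs of $R\setminus\{b\}$, and hence zero. For the second claim take $A=Z$.
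\end{proof}

{\bf [Step 3 -- Points that distinguish many pairs]:} In Steps 3 and 4 we assume that $t\le n^{1/40}$ and that $n$ exceeds a large absolute constant $n_0$. On $R$ we take $s$ from Lemma \ref{lem:sum}. Say that $z\in Z$ {\em distinguishes} a pair $\{c,d\}\subseteq R$ if $E_{zc}\ne E_{zd}$. This does not depend on the choice of $s_z$.

Let $L=\lceil\log n\rceil$. As long as some $z\in Z$ owns fewer than $L$ pairs and distinguishes a pair of unused points of $R$, give that pair to $z$ and mark its points as used. When this stops, let $h_z$ be the number of pairs owned by $z$, and let $h=\sum_zh_z$. Let $O$ be the set of unused points of $R$, and put
$$
A=\{z\in Z:h_z=L\},\qquad S=[n]\setminus(A\cup O).
$$
For $z\in Z\setminus A$, the entries $E_{zd}$ with $d\in O$ are all equal, and we choose $s_z$ to make them zero. For $z\in A$ we put $s_z=0$. Then $s$ is half-integral, $|s_i|\le4M$, and
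\begin{equation}\label{eq:structure}
E=0\ \text{ on } R\times R \text{ and on } S\times O,\qquad |A|\le h/L,\qquad |A\cup S|=4t+2h\le n^{1/30}.
\end{equation}
The last inequality follows from $h\le4tL$.

A {\em hub} at $z\in A\cup S$ storing $q$ spins is a block made of $z$ and $2^q-1$ points of $O$. We label its positions by $\{\pm1\}^q$, so that $\sigma(z)$ specifies $q$ spins. By \eqref{eq:structure}, $O$ is large enough to build disjoint hubs with $q\le\frac12\log n$ at all points of $A\cup S$.

\begin{proposition}\label{prop:stars}
Every Ising instance of size $m\le h/3-4t$ embeds, in deterministic polynomial time.
\end{proposition}

\begin{proof}
We have $\sum_z\lfloor h_z/3\rfloor\ge m$. Distribute the vertices of $\cF$ among the points of $Z$, giving at most $h_z/3$ of them to $z$, and store their spins in a hub at $z$. Each $z$ then owns enough pairs to devote a separate one to every edge that meets its vertices.

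Let $e=vv'$ be an edge, with $v$ stored at $z$ and $v'$ at $z'$. We claim that two of the points devoted to $e$ form a pair distinguished by both $z$ and $z'$. This is clear if $z=z'$. Otherwise let $z$ supply $\{a,b\}$ and let $z'$ supply $\{c,d\}$. If neither pair works, then $E_{zc}=E_{zd}$ and $E_{z'a}=E_{z'b}$. Choose $i\in\{a,b\}$ with $E_{zi}\ne E_{zc}$, and $j\in\{c,d\}$ with $E_{z'j}\ne E_{z'a}$. Then $\{i,j\}$ works.

Make this pair a block, with spin $y_e$. Since $E$ vanishes on $R\times R$, (G2) realizes $\lambda_ex_vy_e+|\lambda_e|x_{v'}y_e$. Now apply \eqref{eq:subdiv}.
\end{proof}

{\bf [Step 4 -- Large treewidth]:} Let $\cG$ be the support graph of $E$ on $S$, and let $w$ be its treewidth. We use the following known result. It says that large treewidth yields a uniform concurrent flow. It is obtained in \cite[Section 3]{Marx} from the vertex-capacitated flow-cut theorem of \cite{FHL}.

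\begin{proposition}[\cite{Marx,FHL}]\label{prop:flow}
There is an absolute constant $C_1$ with the following property. Every graph of treewidth $w\ge2$ has a set $W$ of at least two vertices, and a random path from $g$ to $g'$ for each $(g,g')\in W^2$, such that each vertex lies on the path of a uniformly random pair with probability at most $C_1(\log w)/w$.
\end{proposition}

\begin{proposition}\label{prop:tw}
There is an absolute constant $c_2>0$ such that, if $w\ge2$, every Ising instance of size $m\le c_2w\log n/\log w$ embeds. The construction takes polynomial time, given polynomial advice that depends only on $P$ and $m$.
\end{proposition}

\begin{proof}
Let $q=\lfloor\frac12\log n\rfloor$. A {\em sample} consists of independent uniform vertices $\varphi(v)\in W$ for $v\in[m]$, together with, for each pair $v<v'$, a path from $\varphi(v)$ to $\varphi(v')$. Given $\varphi$, the paths are drawn independently as in Proposition \ref{prop:flow}.

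Fix $\cF$ and split its edges into five matchings. Within one matching the paths are independent. The number of them through a given vertex is binomial with mean at most $mC_1(\log w)/w$, which is at most $q/60$ for small $c_2$. By the Chernoff bound, this number reaches $q/10$ with probability at most $2^{-q/10}\le2n^{-1/20}$. Recall that $|S|\le n^{1/30}$. So with probability at least $1/2$, every vertex of $\cG$ lies on the paths of at most $q/2$ edges of $\cF$. There are fewer than $2^{m^2}$ graphs $\cF$. Hence some list of $m^2$ samples contains, for every $\cF$, a sample with this property. This list is the advice, and we select a suitable sample from it.

Build a hub storing $q$ spins at each $g\in S$. Let it hold a copy of $x_v$ whenever $g$ lies on the path of an edge incident to $v$. The hubs holding $x_v$ form a connected subgraph of $\cG$, since all these paths contain $\varphi(v)$. By \eqref{eq:structure}, (G3) applies to the two hubs of any edge of $\cG$. Let that edge contribute $-4m^2$ if its hubs disagree on a spin that they both hold.

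For each edge $e=vv'$ of $\cF$, the hub at $\varphi(v)$ holds both $x_v$ and $x_{v'}$. Add the term $\lambda_ex_vx_{v'}$, read from this hub, to the contribution of one edge of $\cG$ at $\varphi(v)$. Such an edge exists because $|W|\ge2$. No penalty is incurred at an optimum, so all copies of each spin agree. Every choice of spins occurs, and hence the value is the Ising optimum.
\end{proof}

{\bf [Step 5 -- Combining the three cases]:} The structure \eqref{eq:structure} bounds $\kappa(P)$ in terms of $t$, $h$ and $w$. This gives the following unconditional statement.

\begin{theorem}\label{thm:embed}
There is an absolute constant $c_3>0$ such that, if $n\ge n_0$ and $\kappa=\kappa(P)\ge4$, every Ising instance of size $m\le c_3\,\kappa\log n/\log\kappa$ reduces to one instance of $\gw[P]$ with entries at most $(nM)^{O(1)}$. The reduction is computed by circuits of size $(n\log M)^{O(1)}$.
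\end{theorem}

\begin{proof}
By Lemma \ref{lem:block} it suffices to embed the instance. We use that $x/\log x$ is increasing for $x\ge4$.

Suppose $t>n^{1/40}$. Lemma \ref{lem:sum} gives $\kappa\le4t$, so $\kappa\log n/\log\kappa\le160t$, and Proposition \ref{prop:quad} applies.

Suppose $t\le n^{1/40}$. By \eqref{eq:structure},
$$
\kappa\le\max\Big(2,\ w,\ \Big\lceil\frac{4t+2h}{\log n}\Big\rceil\Big).
$$
If $w\ge\kappa$, then Proposition \ref{prop:tw} applies. Otherwise $4t+2h\ge\frac12\kappa\log n$. If $h<24t$, then $t\ge\kappa\log n/104$, and Proposition \ref{prop:quad} applies. If $h\ge24t$, then $h/3-4t\ge h/6\ge\kappa\log n/36$, and Proposition \ref{prop:stars} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $m=\lfloor c_3\kappa\log n/\log\kappa\rfloor$. If $\kappa<4$, or $n<n_0$, or $m$ is below a fixed constant, the claimed bound is not positive once $C_0$ is large. Otherwise Theorem \ref{thm:embed} turns a circuit for $\gw[P]$ into a circuit for Ising instances of size $m$, with $(n\log M)^{O(1)}$ additional gates. The latter has size $2^{\Omega(m)}=n^{\Omega(\kappa/\log\kappa)}$.
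\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dich}]
If $\kappa$ is bounded, Theorem \ref{thm:main}(a) solves \eqref{eq:qap} in randomized polynomial time. Applied to $2P^u$, it also solves $\gw[P]$. Conversely, take such an algorithm for either problem. After amplifying its success probability and fixing its random bits, we obtain circuits of size $n^{O(1)}$ for $\gw[P]$ on the inputs of Theorem \ref{thm:main}(b), with one exponent for all $P\in\mathcal P$. Hence $\kappa/\log\kappa$ is bounded on $\mathcal P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
For large $n$, Lemma \ref{lem:sum} gives $t\ge n^\epsilon/4$. Fix an integer $j>2/\epsilon$ and let $r=\lfloor n^{1/j}\rfloor$, so that $r^2\le c_1t$ for large $n$. Let $\cF$ be the cubic graph obtained from the complete graph $K_r$ by replacing each vertex with a cycle of length $r-1$. Give the cycle edges coupling $r^2$. By giving the other edges couplings $-1$ or $0$, we express Max-Cut on any graph with at most $r$ vertices as an Ising instance of size $r^2$ on this one graph $\cF$. Apply Proposition \ref{prop:quad} and Lemma \ref{lem:block}. The resulting vector $u$ does not depend on the couplings, and we put $\tilde P_n=P_n^u$. For the finitely many remaining $n$, any lift that is an EDM will do.
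\end{proof}

\subsection{Relation to prior work}

The hardness results of \cite{BGP,Soh} exhibit particular hard families. The result of \cite{BGP} covers all exponents in the loss, whereas we treat only the squared loss. The passage from GW to permutations comes from \cite{Vayer,Ryner,Soh}, and we follow \cite{Soh} in adding a multiple of $J-I$ to obtain EDMs. Many tractable and hard special cases of the QAP are known, and it is classical that sum matrices reduce it to linear assignment; see \cite{Cela,CDW}. We are not aware of an earlier classification that covers every symmetric integer matrix.

The closest classifications concern unweighted patterns. Papadimitriou and Yannakakis \cite{PY} treat spanning trees of a prescribed shape, Kirkpatrick and Hell \cite{KH} treat graph factors, and Jansen and Marx \cite{JM} treat hereditary classes of subgraphs. For binary constraint satisfaction on prescribed graphs, the governing parameter is treewidth \cite{Grohe,Marx}. Step 4 adapts Marx's embedding, which is also the source of our factor $\log\kappa$. Steps 2 and 3 supply the further hardness that comes from requiring a bijection.

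Patterns of bounded treewidth on $O(\log n)$ vertices can be found by color coding \cite{AYZ}. To handle the assignment of the remaining points, we use a form of the determinantal sieving of Eiben, Koana and Wahlstr\"om \cite{EKW}. Our main contribution is to show that, under non-uniform ETH and for the problems considered here, these tools together with sum matrices account for all tractable families.

Two limitations should be noted. First, we do not classify $Q\mapsto\gw(P,Q)$ when both lifts and linear terms are forbidden. The answer there must be different. If $P$ is $2(J-I)$ minus the adjacency matrix of a perfect matching, this problem is weighted matching, although $P$ has $\lfloor n/4\rfloor$ disjoint active quadruples. Second, the running time in Theorem \ref{thm:main}(a) is polynomial in $M$ rather than in $\log M$. For numbers in binary, enumerating $\sigma$ on $A\cup S$ and solving a linear assignment problem takes time $n^{O(\kappa\log n)}(\log M)^{O(1)}$. We do not know whether the factor $\log n$ can be removed.

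\section{AI Disclosure}

This note, including its proofs, was produced by an AI language model. It has not been checked by a human referee.

\end{document}
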